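# The Optimal Exponent of Lifted Inference with Distinct Soft Evidence

Claude

*Autonomous unpublished manuscript*

## Abstract

Bui, Huynh and de Salvo Braz showed that lifted inference remains possible when every object has its own soft evidence on one unary predicate. With evidence on several predicates, known methods are polynomial in the domain size $n$, but their degree can be exponential in the number of predicates. We show that for two-variable Markov logic the cost is governed by two other quantities: the largest magnitude $B$ of a soft evidence weight, and the number $r$ of attractive directions of the network, which counts positive eigenvalues of its interaction matrix. Exact MAP inference takes time $\tilde O(n+\min(B,n)^r)$, even with counting quantifiers. Without counting quantifiers, the same bound holds for the log-partition function and all unary marginals together, with polynomial dependence on the number of bits requested. In particular, evidence of polylogarithmic magnitude is handled in nearly linear time for every fixed network. Under the Strong Exponential Time Hypothesis, the exponent $r$ is optimal for every $r\ge2$.

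## 1 Introduction

A Markov logic network (MLN) describes a large graphical model by a few weighted formulas (Richardson and Domingos 2006). Lifted inference (Poole 2003) exploits the fact that these formulas treat all objects alike. It reasons about how many objects have each combination of properties, or *type*.

Observations rarely treat all objects alike. A screening test, for instance, gives each person a different likelihood of disease. Bui, Huynh, and de Salvo Braz (2012) showed that such evidence on a single unary predicate can be absorbed efficiently. Given the prior on the count of that predicate, their method LIDE finds a maximum a posteriori (MAP) assignment in $O(n\log n)$ operations and a marginal in $O(n^2)$. They left evidence on several predicates for future work. Keeping a count for each of the $p$ types extends the method to that case, but there are $\Theta(n^{p-1})$ count vectors. Five unary predicates already give $n^{31}$.

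The main contribution of this paper is to replace this bound, for two-variable networks, by

$$\tilde O\big(n+\min(B,n)^r\big),$$

and to prove a matching conditional lower bound. Here $B$ bounds the soft evidence weights and $r\le p-1$ is the number of attractive directions. Inference is thus nearly linear in two situations. If the evidence probabilities have $O(\log n)$ bits, then $B=O(\log n)$ and the network is arbitrary. If $r\le1$, the evidence may be arbitrarily strong.

Our method has three steps. First, a count vector of non-negligible weight cannot be improved much by changing a few objects. This confines the relevant vectors to about $B^r$ thin slabs. Second, the log-posterior is almost concave on each slab, so $O(\log n)$ tangent planes suffice to control it. For MAP, this finishes the computation. Third, for sums, each tangent plane supplies a product distribution whose Fourier transform has few significant terms. A range tree evaluates these terms without visiting the objects.

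The MAP result is exact. The log-partition function and the marginals are computed deterministically to any requested number of bits. After reviewing the background, we treat MAP, the partition function and the marginals in turn, and end with the lower bound.

## 2 Background

### 2.1 Two-variable Markov Logic

An **MLN** is a finite set of formulas, each either hard or carrying a rational weight. The **score** of a world satisfying the hard formulas is the total weight of its true groundings. Its probability is $e^{\rm score}/Z$.

We consider formulas with two variables, equality, unary and binary predicates, and no constants. Formulas without free variables are required to be hard. An **FO² network** may use $\forall$ and $\exists$. A **C² network** may also use counting quantifiers such as $\exists^{=m}$. The network is fixed, and all implicit constants may depend on it.

Fresh predicates bring a network into a standard normal form, consisting of quantifier-free formulas and some additional hard sentences.

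- For FO², these sentences are $\forall x\exists y\,\psi_j(x,y)$ with $\psi_j$ quantifier-free. Each world extends in exactly one way to the new predicates (Grädel, Kolaitis, and Vardi 1997). We use this form for sums.
- For C², they are $\forall x\exists^{=m_j}y\,(R_j(x,y)\wedge x\ne y)$. Above a fixed domain size, each world extends in at least one way (Pratt-Hartmann 2005). We use this form for MAP.

In both cases scores are preserved, and the new hard formulas imply the old ones. We assume normal form from now on, and treat bounded $n$ by enumeration.

The **type** of an object lists the values of its unary and reflexive binary atoms. There are $p$ types, and the **count vector** $k$ records how many objects have each. The **link** between two objects lists the values of the binary atoms joining them. Given their types, a link is **allowed** if it violates no quantifier-free hard formula. Its score is the total weight of the true groundings that involve both objects. A link is **silent** if no $R_j$ holds in either direction.

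### 2.2 Lifted Inference and Evidence

Summation over count vectors makes FO² and C² polynomial in $n$ (Van den Broeck 2011; Van den Broeck, Meert, and Darwiche 2014; Kuželka 2021). Unary evidence preserves tractability, whereas general binary evidence does not (Van den Broeck and Davis 2012; Niepert and Van den Broeck 2014). Kůla et al. (2025) allow asymmetric weights, including binary ones of bounded treewidth, in $O(n^{2p})$ operations. For models without evidence, Zheng et al. (2026) reduce the exponent to a width of the interaction matrix. These exact methods all have degrees that are unbounded over two-variable networks, even when $r=0$.

For one binary attribute and an arbitrary count potential, MAP takes $O(n\log n)$ operations (Gupta, Diwan, and Sarawagi 2007), and all marginals take $O(n\log^2n)$ (Tarlow et al. 2012). We extend nearly linear time far beyond this case, but do not improve its logarithmic factors.

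Several of our ingredients have predecessors. Vavasis (1992) grids only the nonconvex directions of a quadratic program. Koehler, Lee, and Risteski (2022) grid the large positive eigendirections of an Ising model. Their running time is exponential in the size of the negative eigenvalues, which here can be of order $n$. Fourier sparsity and moment expansions for sums of independent categorical variables are due to Diakonikolas, Kane, and Stewart (2016) and Daskalakis et al. (2016). We credit other tools where they are used.

## 3 Lifted Inference with Distinct Evidence on All Unary Predicates

The **evidence** gives a number $h_{it}$ for every object $i$ and type $t$, which is added to the score when $i$ has type $t$. Each $h_{it}$ is either $-\infty$ or a multiple of $2^{-\ell}$ in $[-B,B]$, where $1\le B\le2^\ell$. Thus hard evidence does not count towards $B$. We assume that each object has a finite entry. Separate weights on the atoms of any number of unary predicates are a special case.

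To cover other exchangeable priors, we also allow a **count table**. Fix an integer matrix $H$. The table has $T$ entries, describing disjoint sets $\{k:Hk\le\beta_j\}$ with integer vectors $\beta_j$ of magnitude $O(n)$. Each entry adds its own $O(\ell)$-bit weight to the score. Count vectors in none of the sets are forbidden. Having no table, or fixed linear cardinality constraints on unary predicates, corresponds to $T=1$. The setting of LIDE is the empty network with one predicate and $T\le n+1$.

Let $b$ be the number of bits requested, and put

$$\lambda=\ell+b+\lceil\log_2(nT)\rceil,\qquad B_*=\min(B,n).$$

The notation $\tilde O$ hides a factor $\lambda^{O(1)}$, whose exponent may depend on the network and on $H$. Running times include the cost of arithmetic on long numbers. All our algorithms are deterministic and take time

$$\tilde O(n+TB_*^{\,r}). \tag{1}$$

### 3.1 The Shape of the Prior

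We first define $r$. For MAP, let $A_{st}$ be the best score of an allowed silent link between types $s$ and $t$. For sums, let $A_{st}=\ln\sum e^{\rm score}$, summed over all allowed links. If there is no link of the required kind, call $s,t$ incompatible and put $A_{st}=0$. The matrix $A$ is symmetric. A set of types is **compatible** if no two of its members, equal or distinct, are incompatible.

**Definition 1.** The number $r$ of *attractive directions* is the maximum, over compatible sets $S$, of the number of positive eigenvalues of the form $v^\top Av$ restricted to $\{v\in\mathbb R^S:\sum_tv_t=0\}$.

Each task uses its own matrix $A$. In the "Friends & Smokes" network studied by Bui et al., $A_{st}$ depends only on whether $s$ and $t$ smoke, so $r\le1$. If $A$ is negative semidefinite, then $r=0$ whatever its rank.

Let $F(k)$ be the sum of $e^{\rm score}$, before evidence and table, over the worlds extending one fixed assignment of types with count vector $k$.

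**Theorem 1.**

(a) *For a C² network there is a fixed finite list of tuples $(k_0,D,g,\gamma)$ with the following property. The best prior score of a world with count vector $k$ is the maximum of*
$$\tfrac12k^\top Ak+g\cdot y+\gamma$$
*over the tuples and the nonnegative integer vectors $y$ with $k=k_0+Dy$. Here $g,\gamma$ are rational, and $k_0,D$ are nonnegative and integral. The matrix $D$ has no zero column, and its nonzero rows index a compatible set.*

(b) *For an FO² network one can list, in time $\tilde O(1)$, disjoint cells outside which $F=0$. Each cell has a compatible set $S$, imposes integer lower bounds on the counts in $S$, and fixes all other counts. It comes with rational $g=O(1)$ and $\gamma$ such that, on the cell,*
$$\big|\ln F(k)-(\tfrac12k^\top Ak+g\cdot k+\gamma)\big|\le2^{-\lambda}.$$

The proof is given in the appendix.

### 3.2 The Posterior on Count Vectors

Over the type assignments $\tau$ with count vector $k$, let $\nu(k)$ be the maximum of $\sum_ih_{i\tau_i}$, and let $e_k$ be the sum of $\exp\sum_ih_{i\tau_i}$. The numbers $e_k$ generalize the elementary symmetric polynomials used by LIDE.

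Write $x(S)=\sum_{t\in S}x_t$, and let $m(S)$ be the number of objects with a finite entry in $S$. Then $e_k=0$ outside the polytope

$$\mathcal N=\Big\{x\ge0:\ \sum_tx_t=n,\ \ x(S)\le m(S)\text{ for all }S\Big\}.$$

Choose a table entry and one item of Theorem 1. Their constraints, together with $k\in\mathcal N$, define a polytope that we call a **region**. Its points are $x=(k,y)$ for MAP and $x=k$ for sums. A region lies in $[0,n]^d$ with $d=O(1)$. It has the form $\{x:Gx\le\beta\}$, where $\beta$ is integral and $G$ comes from a fixed finite list of integer matrices.

Let $Q$ be the quadratic function of Theorem 1 plus the table weight. We regard functions of $k$ as functions of $x$, padding $A$ with zeros. Our tasks are to maximize $Q+\nu$ and to sum $e_ke^{Q(k)}$ over the integer points of the regions.

For $\theta\in\mathbb R^p$, put

$$\Psi(\theta)=\sum_i\max_t(h_{it}+\theta_t),\qquad \Phi(\theta)=\prod_i\sum_te^{h_{it}+\theta_t}.$$

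Let $t(i)$ be the first type attaining the maximum for object $i$, and define

$$\rho_{is}=\exp(h_{is}+\theta_s-h_{i,t(i)}-\theta_{t(i)})\in[0,1],\qquad q_i=\rho_i/\|\rho_i\|_1.$$

Under $\Pr_\theta$, the objects choose their types independently according to the $q_i$. If $K$ is the resulting count vector, then

$$\nu(k)\le\Psi(\theta)-\theta\cdot k,\qquad e_k=\Pr\nolimits_\theta(K=k)\,\Phi(\theta)e^{-\theta\cdot k}. \tag{2}$$

For complex $z$ with all $|z_t|=1$, let $\varphi_\theta(z)=\mathbb E_\theta z^K=\prod_i(q_i\cdot z)$.

**Lemma 1.** *Fix $L=\tilde O(1)$. After $\tilde O(n)$ preprocessing, the following can be computed in time $\tilde O(1)$ for any rational $\theta$ of $\tilde O(1)$ bits:*

- *$\Psi(\theta)$ and a subgradient, exactly;*
- *$\ln\Phi(\theta)$, $\varphi_\theta(z)$ and the sums $\sum_i\rho_{is}\rho_{it}$, to within $e^{-L}$.*

*Proof.* For each type $t$, store the objects with $h_{it}>-\infty$ in a range tree with coordinates $(h_{is}-h_{it})_s$ (Bentley 1980). The objects in any axis-parallel box form a disjoint union of $\tilde O(1)$ *canonical sets*, and each object belongs to $\tilde O(1)$ canonical sets. The condition $t(i)=t$ defines a box. Storing the size and the sum of $h_{it}$ for each canonical set therefore gives $\Psi$ and a subgradient.

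Let $J$ be a sufficiently large multiple of $L+\log n$. For each canonical set, also store the sum of every monomial of degree at most $J$ in the numbers $e^{h_{is}-h_{it}}$. Use floating point with $\tilde O(1)$ bits. The terms are nonnegative, so these sums have small relative error. Rescaling them gives the sums of the corresponding monomials in $\rho_i$.

Given $\theta$, split the objects into $O(1)$ *buckets* according to $t(i)$ and to comparisons of each $\ln\rho_{is}$ with fixed rational thresholds. Each bucket is a box. With fine enough thresholds, each has a fixed vector $a\ge0$ such that

$$a\le\rho_i,\qquad\|\rho_i-a\|_1\le\tfrac18,\qquad\|a\|_1\ge1$$

for all its objects. If a bucket has at most $J$ objects, list them and multiply their factors directly. For a larger bucket, a numerical test certifies one of two overlapping cases.

If $|a\cdot z|\le\|a\|_1/2$, then $|q_i\cdot z|\le5/8$ throughout the bucket. Hence $|\varphi_\theta(z)|\le(5/8)^J$, and we return zero.

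If $|a\cdot z|\ge\|a\|_1/4$, then

$$\rho_i\cdot z=(a\cdot z)(1+\epsilon_i),\qquad\epsilon_i=\frac{(\rho_i-a)\cdot z}{a\cdot z},\qquad|\epsilon_i|\le\tfrac12. \tag{3}$$

The degree-$J$ Taylor polynomial of $\ln(1+\epsilon_i)$ has error at most $2^{-J}$. It is a polynomial in $\rho_i$ with coefficients $2^{O(J)}$, so the stored sums give its total over the bucket.

The second case always applies at $z=\mathbf 1$. This supplies the normalizers $\|\rho_i\|_1$, and also $\ln\Phi=\Psi+\sum_i\ln\|\rho_i\|_1$. ∎

The next lemma makes (2) tight at any chosen point. For related permanent bounds, see Anari et al. (2021).

**Lemma 2.** *Given an integer point $c\in\mathcal N$, one can find in time $\tilde O(1)$ a vector $\theta=O(B+\log n)$ satisfying whichever of the following is requested:*

(a) $\nu(c)=\Psi(\theta)-\theta\cdot c$;

(b) $\Pr_\theta(K=c)\ge n^{-O(1)}$.

*Consequently, $\nu$ and $\ln e_k$ are finite on the integer points of $\mathcal N$, and change by $O(B+\lambda)$ between such points at distance $O(1)$.*

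*Proof.* Suppose the sorted coordinates of $\theta$ have a gap larger than $2B+\ln(pn)$. Let $S$ be the set of types above the gap, and lower their coordinates by the amount $\delta$ that reduces it to this size. Then $\Psi$ decreases by $\delta m(S)$, and $\ln\Phi$ decreases by at least $\delta m(S)-1$. Meanwhile $-\theta\cdot c$ increases by $\delta c(S)\le\delta m(S)$.

The functions $\Psi(\theta)-\theta\cdot c$ and $\ln\Phi(\theta)-\theta\cdot c$ are unchanged when a constant is added to all coordinates. Thus a box of radius $O(B+\log n)$ contains a minimizer of the first, and a point within $p$ of the infimum of the second.

The ellipsoid method minimizes a rational polyhedral convex function exactly from a separation oracle, and a convex function approximately from an evaluation oracle, in polynomial time (Grötschel, Lovász, and Schrijver 1988, Chapters 4 and 6). With Lemma 1, we minimize the first function exactly and the second to within 1 over the box.

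Minimizing the first function is the dual of the transportation problem defining $\nu(c)$. Duality and integrality give (a).

For (b), we use the van der Waerden inequality in the following form (Gurvits 2008). Every nonnegative $n\times n$ matrix $W$ satisfies

$$\operatorname{per}W\ge\frac{n!}{n^n}\inf_{y>0}\frac{\prod_i(Wy)_i}{\prod_jy_j}.$$

Let $W$ have $c_t$ copies of the column $(e^{h_{it}})_i$, so that $\operatorname{per}W=e_c\prod_tc_t!$. Applying the arithmetic-geometric mean inequality within each group of copies gives

$$e_c\ge\Big[\frac{n!}{\prod_tc_t!}\prod_t(c_t/n)^{c_t}\Big]\inf_\theta\Phi(\theta)e^{-\theta\cdot c}.$$

The bracket is the probability of a mode of a multinomial distribution, so it is at least $(n+1)^{-p}$. Now (2) gives (b). For the last statement, apply (2) at each of the two points with the vector $\theta$ of the other. ∎

We now locate the relevant count vectors, using bounded integer moves in the spirit of Graver (1975). Since only integer points matter, our polytopes may have strict inequalities.

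**Lemma 3.** *Let $P$ be a region, let $f$ be $Q+\nu$ or $Q+\ln e_k$, and let $1\le L=O(\lambda)$. In time $\tilde O(B_*^r)$ one can list disjoint rational polytopes in $P$, called slabs, with these properties.*

1. *Every integer point of $P$ outside the slabs has $f\le\max_{P\cap\mathbb Z^d}f-L$.*
2. *Each slab has linear forms $l_j$ and numbers $\sigma_j\ne0$, drawn from a fixed finite collection, such that every difference $v$ of two of its integer points satisfies*
$$v^\top Av=\sum_j\sigma_jl_j(v)^2,\qquad l_j(v)=O(1)\ \text{ whenever }\sigma_j>0.$$
*For MAP, $l_j(v)=0$ whenever $\sigma_j>0$.*

*Proof.* Write $P=\{x:Gx\le\beta\}$. For each set $I$ of rows, fix a basis $U_I$ of $V_I=\ker G_I$ consisting of integer vectors. Let the integer $\Delta\ge1$ bound $\|Gu\|_\infty$ for all these basis vectors.

Partition the integer points of $P$ by their slacks, truncated at $\Delta$. There are $O(1)$ parts, each defined by linear constraints. Fix a part, and let $I$ be the set of rows with slack below $\Delta$. Differences of points in the part lie in $V_I$.

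If $x$ is in the part and $u\in U_I$, both $x+u$ and $x-u$ lie in $P$. Lemma 2 gives

$$f(x\pm u)-f(x)=\pm u^\top Ax+O(B+\lambda).$$

Hence $f(x)\le\max f-|u^\top Ax|+O(B+\lambda)$. Restrict the part by

$$|u^\top\tilde Ax|\le C(B+\lambda)\qquad(u\in U_I),$$

where $\tilde A$ is rational and entrywise within $1/n$ of $A$. For a large constant $C$, property 1 holds.

On $V_I$, write $v^\top Av=\sum_j\sigma_jl_j(v)^2$ with linearly independent forms $l_j$. Every equation of the region belongs to $I$. So the count coordinates of a vector in $V_I$ sum to zero and are supported on a fixed compatible set. It follows that at most $r$ of the $\sigma_j$ are positive.

By independence, each $l_j$ is on $V_I$ a fixed linear combination of the forms $v\mapsto u^\top Av$ with $u\in U_I$. Thus $l_j$ varies by $O(B+\lambda)$ on the restricted part. It also varies by $O(n)$.

Choose rational forms $\tilde l_j$ with coefficients within $1/n$ of those of $l_j$. Split the restricted part by the values $\lfloor\tilde l_j(x)\rfloor$ for $\sigma_j>0$, finding their ranges by linear programming. This gives $O((B_*+\lambda)^r)$ slabs with property 2. For MAP, $A$ is rational, so we take $\tilde l_j=l_j$ with integer coefficients. ∎

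The last lemma is a variant of cutting at integer centerpoints (Basu and Oertel 2017). The cuts must be made at integer points, because strong evidence can make a fractional optimum much larger than the integer optimum.

**Lemma 4.** *Let $P\subseteq[0,n]^d$ be a rational polytope, with $d$ fixed. Suppose an oracle returns a rational affine function $a_c$ for each integer point $c\in P$. In polynomial time and with $O(\log n)$ queries, one can ensure that every integer $x\in P$ satisfies $a_c(x)\le a_c(c)$ for some queried $c$.*

*Proof.* Treat each residue class modulo $(d+1)!$ separately. Let $X$ be the set of its points in $P$ that are not yet covered, and let $j$ be the affine dimension of $X$. Integer linear programming in fixed dimension is polynomial (Lenstra 1983), so we can optimize linear functions over $X$.

Find $j+1$ affinely independent points of $X$. While some point of $X$ has a barycentric coordinate of absolute value above 2, exchange it with the corresponding vertex. Each exchange at least doubles the volume of the simplex. A $j$-dimensional lattice polytope in $[0,n]^d$ has volume between $1/j!$ and $n^{O(1)}$, so there are $O(\log n)$ exchanges. At the end, $\operatorname{conv}X$ has at most $4^jj!$ times the volume of the simplex.

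The vertices are congruent modulo $j+1$, so their centroid $c$ is an integer point of $P$. Query $c$ and remove the half-space $a_c(x)\le a_c(c)$. If $j=0$, nothing remains. Otherwise the half-space contains at least a $1/e$ fraction of the simplex (Grünbaum 1960). Thus either the dimension of $X$ drops, or the volume of its convex hull shrinks by a constant factor. After $O(\log n)$ rounds, $X$ is empty. ∎

### 3.3 MAP Inference

**Theorem 2.** *For every C² network, the exact maximum score, and the types of all objects in a world attaining it, can be computed in time (1).*

*Proof.* If no region has an integer point, no world is feasible. Otherwise, by Lemma 3, it suffices to maximize $f=Q+\nu$ on each slab. For an integer point $c$ of a slab, take $\theta$ from Lemma 2(a) and put

$$a_c(x)=\Psi(\theta)-\theta\cdot k+Q(c)+\nabla Q(c)\cdot(x-c),$$

where $k$ is the count part of $x$. For every integer $x$ in the slab, Lemma 3 gives $(x-c)^\top A(x-c)\le0$. Together with (2), this gives $f(x)\le a_c(x)$, with equality at $c$.

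Apply Lemma 4. Every integer $x$ in the slab then satisfies $f(x)\le a_c(x)\le a_c(c)=f(c)$ for some queried $c$. The best queried point is therefore optimal, and each slab costs $\tilde O(1)$.

It remains to assign types according to the best count vector found. This is one transportation problem with $n$ sources and $p$ sinks, which takes time $\tilde O(n)$ for fixed $p$ (Tokuyama and Nakano 1995). ∎

### 3.4 Computing $Z$

To prepare for the marginals, let $E$ denote either the sure event or an event "object $i$ has type $s$". Put $\varphi^E_\theta(z)=\mathbb E_\theta[\mathbf 1_Ez^K]$. We need the following form of Fourier sparsity.

**Lemma 5.** *Given $\theta$ and $1\le L=O(\lambda)$, one can find in time $\tilde O(1)$ a rational polytope $W$, a number $0<\omega\le1$, and a list of real vectors $\vartheta$ with the following properties. We have $\Pr_\theta(K\notin W)\le e^{-L}$, and each $\vartheta\cdot x$ varies by $\tilde O(1)$ on $W$. For every $E$ and every integer $k\in W$,*

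$$\Big|\Pr\nolimits_\theta(K=k,E)-\omega\sum_\vartheta\varphi^E_\theta(e^{\mathrm i\vartheta})e^{-\mathrm i\vartheta\cdot k}\Big|\le2e^{-L}.$$

*Proof.* Let $c_{st}=\sum_iq_{is}q_{it}$. Since $1\le\|\rho_i\|_1\le p$, Lemma 1 gives numbers $\tilde c_{st}=\Theta(1+c_{st})$. Take a maximum spanning tree on the types for these weights, and root it.

For a nonroot type $t$, let $t'$ be its parent, $S_t$ its subtree, and $Y_t=K(S_t)$. The $Y_t$ determine $K$. The edge $tt'$ is a heaviest edge leaving $S_t$, so

$$\operatorname{Var}Y_t=\sum_{s\in S_t,\ u\notin S_t}c_{su}=O(\tilde c_{tt'}).$$

The mean of $Y_t$ is a directional derivative of $\ln\Phi$, and the corresponding second derivative is at most $n$. A difference quotient with step $1/n$ therefore gives the mean to within $O(1)$. By Bernstein's inequality, we can find an interval of $N_t=\Theta(L\sqrt{\tilde c_{tt'}})$ integers, with $N_t$ odd, that contains $Y_t$ except with probability $e^{-L}/p$. These intervals and the equation $\sum_tx_t=n$ define $W$.

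Apply discrete Fourier inversion to the $Y_t$ modulo the $N_t$. This gives a sum of the stated form, with

$$\omega=1\Big/\prod_tN_t,\qquad\vartheta=\sum_t\xi_t\mathbf 1_{S_t},\qquad\xi_t=2\pi j_t/N_t,\qquad|j_t|<N_t/2.$$

For $k\in W$, reduction modulo the $N_t$ causes an error of at most $e^{-L}$.

Next we truncate the sum. We have $\vartheta_t-\vartheta_{t'}=\xi_t$ and

$$|q_i\cdot e^{\mathrm i\vartheta}|^2=1-2\sum_{s<t}q_{is}q_{it}\big(1-\cos(\vartheta_s-\vartheta_t)\big).$$

Multiply over all objects except the one named by $E$, if there is one, and keep only the tree edges. This yields

$$|\varphi_\theta^E(e^{\mathrm i\vartheta})|\le\exp\Big(O(1)-\Omega\Big(\sum_t\tilde c_{tt'}\xi_t^2\Big)\Big)\le\exp\Big(O(1)-\Omega\Big(\sum_tj_t^2/L^2\Big)\Big).$$

For a large constant $C$, the terms with some $|j_t|>CL^{3/2}$ thus contribute at most $e^{-L}$ in total. There are $\tilde O(1)$ other terms. For each, $\vartheta\cdot x$ varies by at most $2\pi\sum_t|j_t|$ on $W$. ∎

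We also use a published extension of Barvinok's (1994) algorithm.

**Proposition 1** (De Loera et al. 2006, Lemmas 3.1 and 3.3). *In fixed dimension, the sum of a rational polynomial over the integer points of a rational polytope can be computed in time polynomial in the input size and the degree.*

**Theorem 3.** *For every FO² network, one can decide whether $Z=0$, and otherwise compute $\ln Z$ to within $2^{-b}$, in time (1).*

*Proof.* By Theorem 1 and Lemma 2, $Z>0$ exactly when some region has an integer point. Lenstra's algorithm decides this.

Let $e_k^E$ be the part of $e_k$ contributed by assignments in $E$. Let $\tilde Z^E$ be the sum of $e^E_ke^{Q(k)}$ over the integer points of all regions, and write $\tilde Z$ for the sure event. By Theorem 1(b), $\tilde Z^E$ equals $Z\Pr(E)$ up to a factor $\exp(\pm2^{-\lambda})$.

Take $L$ to be a sufficiently large multiple of $\lambda$, and apply Lemma 3. The points outside the slabs contribute at most $(n+1)^pe^{-L}\tilde Z$.

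For an integer point $c$ of a slab, take $\theta$ from Lemma 2(b), and put

$$a_c(k)=\ln\Phi(\theta)-\theta\cdot k+Q(c)+\nabla Q(c)\cdot(k-c),$$
$$\chi(k)=a_c(k)-a_c(c)+\tfrac12\sum_j\sigma_jl_j(k-c)^2.$$

For every integer $k$ in the slab,

$$e_k^Ee^{Q(k)}=e^{a_c(c)}\,\Pr\nolimits_\theta(K=k,E)\,e^{\chi(k)}. \tag{4}$$

Setting $k=c$ and taking the sure event shows that

$$e^{a_c(c)}\le n^{O(1)}\tilde Z. \tag{5}$$

This inequality turns the absolute errors of Lemma 5 into relative errors.

Apply Lemma 4 to rational approximations of the $a_c$ that are accurate to within 1 on $[0,n]^p$. Assign each integer point to the first query that covers it. This splits the slab into $O(\log n)$ polyhedral pieces. On the piece belonging to $c$, the difference $a_c(k)-a_c(c)$ and each quadratic term of $\chi$ are bounded above by $O(1)$.

From this piece, discard the points outside $W$. Using rational approximations again, also discard those where $a_c(k)-a_c(c)<-L$, or where $|l_j(k-c)|>L$ for some $j$ with $\sigma_j<0$. At the latter points $e^\chi=O(e^{-L})$. By (4) and (5), the total loss is at most $n^{O(1)}e^{-L}\tilde Z$.

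What remains is a rational polytope $P'$ whose integer points satisfy $|\chi|=O(L^2)$. Substitute Lemma 5 into (4). Up to another error $n^{O(1)}e^{-L}\tilde Z$, the piece contributes

$$\sum_\vartheta\gamma_\vartheta\,\varphi^E_\theta(e^{\mathrm i\vartheta}),\qquad\text{where}\quad\gamma_\vartheta=\omega\,e^{a_c(c)}\sum_{k\in P'\cap\mathbb Z^p}e^{\chi(k)-\mathrm i\vartheta\cdot k}.$$

The coefficients do not depend on $E$, and $|\gamma_\vartheta|\le n^{O(1)}\tilde Z$.

The exponent $\chi(k)-\mathrm i\vartheta\cdot k$ is quadratic and varies by $\tilde O(1)$ over the integer points of $P'$. Expand the exponential around its value at one of them. This gives a polynomial of degree $\tilde O(1)$ that is accurate to $e^{-L}$ at all of them, even after its coefficients are rounded to $\tilde O(1)$ bits. Proposition 1, applied to the real and imaginary parts, computes $\gamma_\vartheta$ to within $n^{O(1)}e^{-L}\tilde Z$ in time $\tilde O(1)$.

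Over all pieces we obtain a list of $\tilde O(TB_*^r)$ triples $(\gamma,\theta,z)$. The list has length $e^{O(\lambda)}$, so our choice of $L$ ensures that, for every $E$,

$$\Big|\tilde Z^E-\sum_{(\gamma,\theta,z)}\gamma\,\varphi^E_\theta(z)\Big|\le2^{-\lambda}\tilde Z,\qquad|\gamma|\le n^{O(1)}\tilde Z. \tag{6}$$

For the sure event, Lemma 1 evaluates each term in time $\tilde O(1)$. We obtain $Z$ with relative error $O(2^{-\lambda})$. Increasing $b$ by a constant completes the proof. ∎

### 3.5 Marginal Inference

Evaluating (6) separately for each object would multiply its cost by $n$. We avoid this by using the range trees in the opposite direction.

**Theorem 4.** *For every FO² network, all $np$ posterior probabilities that object $i$ has type $s$ can be computed to within $2^{-b}$ in total time (1).*

*Proof.* For this event,

$$\varphi^E_\theta(z)=q_{is}z_s\prod_{j\ne i}(q_j\cdot z).$$

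Process each triple of (6) using the buckets of Lemma 1. If some large bucket falls in the first case, all these values have modulus at most $(5/8)^J$, and we skip the triple.

Otherwise, we know the product over each large bucket and every factor in the small buckets. For the $\tilde O(1)$ objects in small buckets, we compute $\varphi^E_\theta(z)$ directly. For an object in a large bucket, (3) gives

$$\varphi^E_\theta(z)=\frac{\varphi_\theta(z)\,z_s}{a\cdot z}\cdot\frac{\rho_{is}}{1+\epsilon_i}.$$

Truncating the geometric series approximates this to within $O(2^{-J})$ by a polynomial of degree $J+1$ in $\rho_i$. The polynomial is the same throughout the bucket. Multiply it by $\gamma$, rewrite it in the variables $e^{h_{iu}-h_{it}}$ of the bucket's range tree, and add it to an accumulator for $s$ at each canonical set of the bucket. This costs $\tilde O(1)$ per triple.

Finally, each object evaluates the accumulators of its $\tilde O(1)$ canonical sets. Because $\rho_i\in[0,1]^p$, every term added to an accumulator has modulus at most $2^{\tilde O(1)}\tilde Z$ at every object of that set. Floating point with $\tilde O(1)$ bits therefore suffices. For $J$ a large multiple of $\lambda$, we obtain every $\tilde Z^E$ to within $O(2^{-\lambda})\tilde Z$, and divide by our estimate of $\tilde Z$. ∎

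## 4 Optimality of the Exponent

The Strong Exponential Time Hypothesis (SETH) states that for every $\eta>0$ there is a clause width for which satisfiability on $N$ variables cannot be decided in time $O(2^{(1-\eta)N})$ (Impagliazzo and Paturi 2001).

**Theorem 5.** *Assume SETH. For every integer $r\ge2$ and every $\varepsilon>0$, there is a quantifier-free two-variable network, with only unary predicates and exactly $r$ attractive directions, for which none of the following is possible in time $O(n^{r-\varepsilon})$:*

- *computing the MAP score to within 1;*
- *computing $\ln Z$ to within 1;*
- *computing one marginal to $b$ bits, for a suitable $b=O(\log n)$.*

*This holds with no count table, $B=O(n)$ and $\ell=O(\log n)$.*

As in Pătraşcu and Williams (2010), we split the variables of a formula into $r$ parts. The difficulty is to check the clauses without adding attractive directions. We do this by placing the information needed for the checks in the low-order digits of the counts.

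*Proof.* We may assume $\varepsilon<1$. Let $w$ be one more than the width that SETH gives for $\eta=\varepsilon/(3r)$. Choose an integer $D\ge w$ with

$$(1+w/D)(1-\varepsilon/r)\le1-\varepsilon/(2r).$$

Take a formula of width $w$ on $N$ variables, where $rD$ divides $N$. Split the variables into $r$ equal parts, and each part into $D$ equal blocks. Number the assignments of a part by $s\in\{0,\dots,R-1\}$, where $R=2^{N/r}$.

A *test* $u$ is a set of $w$ blocks. There are $O(1)$ tests, and every clause lies within one. Put $\mu=2^{wN/(rD)}$. Read in binary, the restriction of an assignment $(s_1,\dots,s_r)$ to $u$ is a number

$$\sum_j\phi_{ju}(s_j)\in[0,\mu),$$

where $\phi_{ju}\ge0$ is the contribution of part $j$. Let $S_u$ be the set of numbers that satisfy all clauses within $u$. We may assume that every $S_u$ is nonempty.

*The network.* Use one unary predicate for each of the counts $X_j$, $X_{ju}$ and $Y_u$, and let $v$ be the vector of these counts. Weighted formulas $P(x)\wedge P'(y)$ realize any quadratic form in $v$ as the prior score. We take $2\|v\|^2-C\,\Gamma(v)$, where

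$$\Gamma(v)=\sum_{j,u}(X_{ju}-X_j)^2+\sum_u\Big(Y_u-\sum_j(X_{ju}-X_j)\Big)^2.$$

The kernel of $\Gamma$ has dimension $r$. For a large constant integer $C$, the score is positive definite on this kernel and negative definite on its orthogonal complement. The map from type counts to $v$ sends the vectors of sum zero onto the whole space. Hence the network has exactly $r$ attractive directions, both for MAP and for sums.

*The evidence.* For a sufficiently large constant integer $C'$, put

$$\delta=N,\qquad\Delta=C'\delta\mu,\qquad n=\Delta R.$$

Give each count a set of *marks*, each with a *bonus*:

| Count | Marks | Bonus |
|---|---|---|
| $X_j$ | $\Delta s$ | $0$ |
| $X_{ju}$ | $\Delta s+\delta\phi_{ju}(s)$ | $C\delta^2\phi_{ju}(s)^2$ |
| $Y_u$ | $\delta y$ for $y\in S_u$ | $0$ |

For each count $a$, let $g_a$ be the piecewise linear function that interpolates $x^2$ minus the bonus at the marks, and $x^2$ at $-\Delta$ and $n+\Delta$. For a $Y$-count it is clearly convex. For an $X$-count, consecutive nodes are at least $\Delta/2$ apart, so without bonuses the successive slopes increase by at least $\Delta$. The bonuses change each slope by at most $2C\Delta/C'^2$. Thus every $g_a$ is convex.

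Put $G_a(x)=g_a(x)+x^2$. Give object $i$ the weight $G_a(i-1)-G_a(i)$ on predicate $a$. These weights are $O(n)$, and decrease by at least 2 from one object to the next. Rounding them to $O(\log n)$ bits changes every score by $o(1)$, so we analyze the unrounded weights.

For given counts $v$, the best world makes predicate $a$ true on the first $v_a$ objects. Subtract the known constant $\sum_aG_a(0)$ from all scores. The score of this world is then

$$f(v)=\sum_a\big(v_a^2-g_a(v_a)\big)-C\,\Gamma(v).$$

Choosing objects $i_1<i_2<\cdots$ instead loses at least $2\sum_j(i_j-j)$. The displacements $i_j-j$ form an integer partition, so summing over the choices multiplies the weight by at most $\prod_{j\ge1}(1-e^{-2j})^{-1}<2$ per predicate. There are $n^{O(1)}$ vectors $v$. Hence

$$\max f\le\ln Z\le\max f+O(\log n). \tag{7}$$

*Correctness.* A satisfying assignment selects a mark for every count. The bonuses then cancel the first sum in $\Gamma$, and the second sum vanishes. Thus $f=0$.

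Now let $v$ be arbitrary, and let $t(a)$ be the distance from count $a$ to its nearest mark. Between consecutive nodes $x'<x''$, the chord of $x^2$ exceeds $x^2$ by $(x-x')(x''-x)$. For a $Y$-count this gives

$$v_a^2-g_a(v_a)\le-\min(t(a),\delta)^2.$$

For an $X$-count it gives

$$v_a^2-g_a(v_a)\le(\text{bonus of the nearest mark})-\big(\tfrac14-2C/C'^2\big)\Delta\,t(a).$$

Let $s_j$ and $s_{ju}$ index the marks nearest to $X_j$ and $X_{ju}$. The distance between these marks is $\delta\phi_{ju}(s_{ju})$ if the indices agree, and at least $2\delta\mu$ otherwise. For $a,t\ge0$, the inequality $|z|\ge a-t$ implies $z^2\ge a^2-2at$. Therefore

$$(X_{ju}-X_j)^2\ge\delta^2\phi_{ju}(s_{ju})^2+\delta^2[s_{ju}\ne s_j]-4\delta\mu\big(t(X_j)+t(X_{ju})\big).$$

Since $\delta\mu=\Delta/C'$, adding these bounds gives, for large $C'$,

$$\begin{aligned}-f(v)\ge{}&\frac\Delta8\sum_{X\text{-counts }a}t(a)+\delta^2\sum_{j,u}[s_{ju}\ne s_j]\\&+\sum_u\min(t(Y_u),\delta)^2+\sum_u\Big(Y_u-\sum_j(X_{ju}-X_j)\Big)^2.\end{aligned}$$

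In particular, $f\le0$. Suppose that $f(v)>-\delta^2/16$. Then all indices agree. Moreover, each of the following is below $\delta/4$: the total distance of the $X$-counts from their marks, each $t(Y_u)$, and each $|Y_u-\sum_j(X_{ju}-X_j)|$. The mark nearest to $Y_u$ is therefore at distance less than $\delta$ from $\delta\sum_j\phi_{ju}(s_j)$. Both are multiples of $\delta$, so they are equal. Thus $(s_1,\dots,s_r)$ satisfies the formula.

We have shown that $\max f=0$ for a satisfiable formula, and $\max f\le-N^2/16$ otherwise. Since $\log n=O(N)$, (7) shows that $\ln Z$ also separates the two cases.

*Marginals.* Start from a formula of width $w-1$. Add a variable $z$, append $\neg z$ to every clause, and add the clause $z\vee\neg x$ for every old variable $x$. The solutions are now the all-zero assignment and the old solutions with $z=1$. Make $z$ the leading bit of $s_1$, and query the predicate counted by $X_1$ on object $n/2$.

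If the old formula is satisfiable, this atom holds in a world of score 0. By (7), its probability is at least $n^{-O(1)}$.

Otherwise, the worlds with $f(v)\le-N^2/16$ have total probability $e^{-\Omega(N^2)}$, and all other worlds have $X_1<\delta$. In such a world, moving the predicate from object $n/2$ to the first unused object gains at least $n-2\delta$. This map is at most $\delta$-to-one, so the atom has probability $e^{-\Omega(N^2)}$. Thus $O(\log n)$ bits separate the two cases.

*Running time.* The evidence is built in time $nN^{O(1)}$, and $n=O(N2^{(1+w/D)N/r})$. An $O(n^{r-\varepsilon})$ algorithm for any of the three tasks would decide satisfiability in time $2^{(1-\varepsilon/(2r))N}N^{O(1)}$, contradicting SETH. ∎

We can pad these instances with objects whose predicates are all forced to be false. So the exponent of $B$ in (1) is also optimal when $B=n^\gamma$, for any fixed $1/r<\gamma\le1$.

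## 5 Conclusion

For two-variable Markov logic, distinct evidence on every object and every unary predicate can be handled in nearly linear time unless it is strong and the network has several attractive directions. In that case the cost is $\min(B,n)^r$, and under SETH no smaller exponent works for all networks with a given $r$.

These are asymptotic results. The hidden polylogarithmic factors grow quickly with the number of types, and we have not implemented the algorithms. The lower bound concerns the worst networks for each $r$, and a particular network may be easier. Further directions are marginal inference with counting quantifiers, and structured evidence on binary predicates.

## Appendix

*Proof of Theorem 1(a).* Replacing a silent link by a best allowed silent link preserves the hard formulas and does not lower the score. We may therefore add a hard formula requiring every silent link to be a best one. The score of a world with types $\tau_i$ is then the sum of the scores of its types, the term

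$$\sum_{i<j}A_{\tau_i\tau_j}=\tfrac12k^\top Ak-\tfrac12\sum_tA_{tt}k_t,$$

and a correction for each non-silent link, equal to its score minus $A_{\tau_i\tau_j}$.

Say that $i$ *points to* another object $i'$ if some $R_j(i,i')$ holds. The *star* of $i$ consists of its type and the multiset of pairs (link, partner's type) over the objects to which it points. Each object points to $O(1)$ others. So there are finitely many stars, and each can be named by a unary predicate defined in C².

Charge each correction to the endpoint that points, or half to each endpoint if both do. The score becomes $\frac12k^\top Ak$ plus a rational linear function of the star counts.

Kopczyński and Tan (2015) proved that the vectors of cardinalities of unary predicates in the finite models of a C² sentence form a semilinear set. That is, they form a finite union of sets

$$\Big\{v_0+\sum_jy_jv_j:\ y_j\in\mathbb Z_{\ge0}\Big\}$$

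with nonnegative integer vectors $v_0,v_j$. Apply this to the star counts, and omit the periods $v_j$ that are zero. Adding up the star counts of each type gives the required tuples.

Taking all $y_j$ large makes all types with nonzero rows of $D$ simultaneously numerous. Between two such types $s,t$, equal or distinct, only $O(k_s+k_t)$ links are non-silent. A silent link therefore occurs, and the types are compatible. ∎

*Proof of Theorem 1(b).* Let $R$ be a sufficiently large multiple of $\lambda$, and define the cells by the values $\min(k_t,R)$. Within a cell, call a type and its objects *common* if $k_t\ge R$, and *rare* otherwise. Discard the cell if it contains an object of a forbidden type, or two objects of incompatible types. In a remaining cell the common types form a compatible set.

Fix the types of the objects. Choose all links independently among the allowed ones, with probabilities proportional to $e^{\rm score}$. Then

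$$F(k)=\exp\big(\tfrac12k^\top Ak+g^0\cdot k\big)\,\Pr\big(\text{all sentences }\forall x\exists y\,\psi_j\text{ hold}\big)$$

for a fixed vector $g^0$. Let $m$ be the number of these sentences, and let $\kappa>0$ be a fixed lower bound on all positive link probabilities.

A *demand* of object $i$ is an index $j$ for which $\psi_j(i,i)$ is false. A link to $i'$ *meets* it if $\psi_j(i,i')$ holds. We classify demands in two steps.

- A demand of a common object $i$ is *easy* if an allowed link to a common type meets it. Let $\mathcal D_i$ be the event that the other demands of $i$ are met by its links to rare objects. Its probability $\pi_t$ depends only on the cell and the type $t$ of $i$. Discard the cell if some $\pi_t$ is zero.
- A demand of a rare object is *easy* if, for some common $i$, the link to $i$ meets it with positive probability given $\mathcal D_i$. Let $\mathcal D_0$ be the event that all other demands of rare objects are met by links among rare objects. Its probability $\pi_0$ depends only on the cell. Discard the cell if $\pi_0=0$.

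The events $\mathcal D_0$ and $\mathcal D_i$ are necessary for all demands to be met. They concern disjoint sets of links, so their intersection has probability

$$\pi_0\prod_{t\text{ common}}\pi_t^{k_t}.$$

If $u$ demands can be met together, fixing at most $u$ links ensures that they are. This has probability at least $\kappa^u$. Hence $\pi_t\ge\kappa^m$ and $\pi_0\ge\kappa^{mpR}$ in the remaining cells. For the same reason, given all the events $\mathcal D$, each easy demand has at least $R-1$ independent chances of being met, each of probability at least $\kappa^{m+1}$. The conditional probability that some easy demand is unmet is therefore at most

$$mn(1-\kappa^{m+1})^{R-1}\le2^{-\lambda-2}.$$

So we may take $\gamma=\ln\pi_0$ and add $\ln\pi_t=O(1)$ to $g^0_t$ for each common type, rounding these numbers to $\tilde O(1)$ bits.

It remains to compute the probabilities and to decide which demands are easy. Use inclusion-exclusion over sets of unmet demands, as in Van den Broeck, Meert, and Darwiche (2014). For $\pi_t$, and for each test of easiness, there are at most $2^{m+1}$ terms. For $\pi_0$, a term depends only on how many rare objects have each type and each set of unmet demands. Grouping equal terms leaves $R^{O(1)}$ of them. Each probability is either zero or at least $\kappa^{O(R)}$, so $\tilde O(1)$ bits suffice to decide positivity and to compute its logarithm. There are at most $(R+1)^p$ cells. ∎
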